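# ON THE DISTANCE TO THE LOCAL-GLOBAL PROPERTY FOR CONSTRAINT SYSTEMS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with systems of arbitrarily many lower semicontinuous inequalities, without constraint set, posed in a Banach space. Dinh, Goberna and López observed that the systems whose marginal function has no nonglobal local minimum form an incomplete parameter space. For separable decision spaces we compute the exact distance from any system to this parameter space, measured uniformly on a ball or on the whole space, and we describe its completion. The distance is half the supremum of the depths of the trapped points, which are defined from the sublevel sets of the marginal function by transfinite recursion. The first step of the recursion suffices in finite dimensions, whereas no countable bound on its length suffices in any infinite-dimensional separable space. The formula fails in a nonseparable Hilbert space. We also prove that the parameter space is completely metrizable if and only if the decision space is finite dimensional.

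**Key words.** feasible set, stability, local-global property, distance formula, infinite optimization

**AMS subject classification.** 90C31, 90C48, 90C26, 49K40, 54H05

## 1. Introduction.

Consider a constraint system
$$\sigma=\{f_t(x)\le 0,\ t\in T\},$$
where $T\neq\emptyset$ is an arbitrary index set, the decision space $X$ is a real Banach space, and the functions $f_t:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous (lsc). Its marginal function is $g:=\sup_{t\in T}f_t$, and its feasible set is $\mathcal F(\sigma)=\{x: g(x)\le0\}$. We denote by $\Theta_0$ the space of all such systems, with $X$ and $T$ fixed. Keeping the notation of Dinh, Goberna and López [5], we put
$$\Theta_4:=\{\sigma\in\Theta_0:\text{ every local minimizer of } g \text{ is global}\}.$$

By [5, Theorem 5.1], this local-global property can replace convexity in the stability theory of the feasible set: at a consistent system of $\Theta_4$, the mapping $\mathcal F$ is lsc if and only if the strong Slater condition holds. However, unlike the spaces of convex and of linear systems, $\Theta_4$ is not complete for the metric of uniform convergence on balls [5, Example 3.6]. This raises three questions. How large a perturbation of the data is needed to bring a given system into $\Theta_4$? What is the completion of $\Theta_4$? Could an equivalent metric make $\Theta_4$ complete?

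We answer the first two for separable $X$, and the third for every $X$. For uniform perturbations on a separable space the answer reads
$$\inf_{\sigma_1\in\Theta_4}\ \sup_{t\in T}\ \sup_{x\in X}|f_t(x)-f^1_t(x)|=\tfrac12\,\omega(g),\tag{1.1}$$
where $\omega(g)$, defined in (4.1), depends only on the topology of the sublevel sets of $g$.

The meaning of (1.1) is simple in finite dimensions. A spurious well of $g$ can be removed by filling it until it overflows, or by bringing its bottom to the level of $\inf g$, and either operation costs half the corresponding difference of levels. In infinite dimensions this picture is wrong in two ways. A continuous $g$ is always at distance zero, however deep its wells. On the other hand, an lsc function may be at positive distance without having any compact spurious well. For instance, there are three-valued functions, whose middle level set is a bounded tree, for which the distance is $0$ if the tree has an infinite branch and $1/2$ otherwise.

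Let us review the related work. Functions whose local minima are global were characterized by Zang and Avriel [12], through the lower semicontinuity of the sublevel set mapping, and by Horst and Thach [6], through generalized quasiconvexity. The closest result on limits of such functions is due to Josz, Ouyang, Zhang, Lavaei and Sojoudi [8, Proposition 2.7]: on a subset of $\mathbb R^n$, a limit, uniform on compact sets, of continuous functions with the local-global property has no spurious strict local minimum in a setwise sense (see also [7]). This is a necessary condition, and the authors of [8] point out that their proofs are not valid in infinite dimensions. The factor $1/2$ in (1.1) is familiar from persistence theory. Bauer, Lange and Wardetzky [3, §6.6] remove all local extrema of persistence at most $2\delta$ by a perturbation of size $\delta$, for discrete functions on finite manifold complexes. In infinite dimensions, continuous functions can be uniformly approximated by smooth functions without critical points, on separable Hilbert spaces [1] and on spaces with separable dual [2]. These results do not cover the marginal function of an infinite system, which may be merely lsc even if all the constraints are continuous.

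In §2 we fix the notation and recall the meaning of $\Theta_4$ for stability. In §3 we introduce trapped points and show that, in a separable space, they are the only obstruction to the existence of an lsc function without local minimizers on a given closed set. The main result, Theorem 4.1, is proved in §4. It is followed by examples showing that neither the transfinite recursion nor the separability can be dispensed with. The completion and the complete metrizability of $\Theta_4$ are the subject of §5.

To our knowledge, the main new ingredients are the notion of trapped point and Theorem 3.6. The recursion is modelled on the rank that Schmidt [11] introduced for graphs without infinite paths, with compact sets in place of finite sets of vertices. The proof uses a theorem of Hurewicz to reduce the exclusion of all local minimizers to countably many strict inequalities.

## 2. Preliminaries.

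Let $B$ be the closed unit ball of $X\ne\{0\}$, let $B_k:=kB$ for $k\in\mathbb N=\{1,2,\dots\}$, and let $B_\infty:=X$. We denote by $\pi_k$ the radial retraction of $X$ onto $B_k$, so that $\pi_\infty$ is the identity. The indicator function $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere.

The set of lsc functions from $X$ to $\mathbb R\cup\{+\infty\}$ is denoted by $\mathcal V_2$. Local minimizers are always understood to lie in the effective domain, and $\mathcal V_4$ consists of the functions in $\mathcal V_2$ whose local minimizers are global. For $g\in\mathcal V_2$ we write
$$m:=\inf\nolimits_X g,\qquad S_\alpha:=\{x\in X: g(x)\le\alpha\},\qquad S_{-\infty}:=\emptyset .$$

With the convention $(+\infty)-(+\infty)=0$, put, for $k\in\mathbb N\cup\{\infty\}$,
$$d_k(f,h):=\sup_{x\in B_k}|f(x)-h(x)|,\qquad \mathbf d_k(\sigma,\sigma_1):=\sup_{t\in T}d_k(f_t,f_t^1).$$
If $g^1$ is the marginal function of $\sigma_1$, then
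$$d_k(g,g^1)\le \mathbf d_k(\sigma,\sigma_1).\tag{2.1}$$
We equip $\Theta_0$ with the metric of [5],
$$\mathbf d(\sigma,\sigma_1):=\sup_{t\in T}\sum_{k\in\mathbb N}2^{-k}\min\{1,d_k(f_t,f_t^1)\}.$$
The space $(\Theta_0,\mathbf d)$ is complete, and convergence in $\mathbf d$ means convergence in $\mathbf d_k$ for every $k\in\mathbb N$ [5, §3].

The system $\sigma$ satisfies the strong Slater condition if $m<0$. The mapping $\mathcal F:\Theta_0\rightrightarrows X$ is lsc at $\sigma$ if every open set that meets $\mathcal F(\sigma)$ also meets $\mathcal F(\sigma_1)$ for all $\sigma_1$ near $\sigma$. The following observation is essentially contained in [12] and [5].

**Proposition 2.1.** *A system $\sigma\in\Theta_0$ belongs to $\Theta_4$ if and only if $\mathcal F$ is lsc at each system $\sigma^\alpha:=\{f_t(x)\le\alpha,\ t\in T\}$, $\alpha\in\mathbb R$, that satisfies the strong Slater condition.*

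*Proof.* Let $\sigma\in\Theta_4$ and $\alpha>m$. An open set meeting $S_\alpha$ contains a point where $g<\alpha$, and this point is feasible for all systems near $\sigma^\alpha$. Conversely, let $x\in\operatorname{dom}g$ minimize $g$ on an open set $W$, with $\alpha:=g(x)>m$. Then $W$ meets $\mathcal F(\sigma^\alpha)$ but no $\mathcal F(\sigma^\beta)$ with $\beta<\alpha$. ∎

We shall use *Hurewicz's theorem* [9, Theorem 7.10]: a complete separable metric space that is not sigma-compact contains a closed set homeomorphic to $\mathbb N^{\mathbb N}$. In particular, every ball of an infinite-dimensional Banach space contains such a set, because the closed balls of a separable infinite-dimensional closed subspace are not sigma-compact. The function
$$\theta:\mathbb N^{\mathbb N}\to\,]0,1],\qquad \theta(z):=\sum_{i\in\mathbb N}\frac{2^{-i}}{z_i},\tag{2.2}$$
is continuous. It has no local minimizer, as one sees by increasing a remote coordinate.

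## 3. Trapped points.

In this section $P$ and $Q$ are closed, possibly empty, subsets of $X$. Later $Q$ will be a sublevel set, and $P$ the region where local minimizers are tolerated.

**Definition 3.1.** Let $\xi$ be an ordinal. A point $x\in Q$ is *$\xi$-trapped in $(Q,P)$* if there exist a compact set $K$ and an open set $W$ such that

(i) $x\in K\subset Q\cap W$ and $W\cap P=\emptyset$; and

(ii) for every closed set $Q'\subset Q\setminus K$, each point of $Q'\cap W$ is $\zeta$-trapped in $(Q',P)$ for some $\zeta<\xi$.

We call $(K,W)$ a *witness*. A point is *trapped* if it is $\xi$-trapped for some $\xi$, and *free* otherwise. The set of free points of $Q$ is denoted by $E(Q,P)$.

For $\xi=0$, condition (ii) says that $Q\cap W=K$. Hence $x$ is $0$-trapped if and only if it lies in a compact, relatively open subset of $Q$ disjoint from $P$.

**Example 3.2.** In $\ell_2$, with orthonormal basis $e_0,e_1,\dots$, let
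$$Q=\{0\}\cup\bigcup_{n\in\mathbb N}[e_0,e_0+ne_n],\qquad P=\{0\}.$$
No point is $0$-trapped, because $Q\setminus P$ is connected and not compact. If $Q'\subset Q\setminus\{e_0\}$ is closed, its intersection with each segment is compact and open in $Q'$. So $e_0$ is $1$-trapped, with witness $(\{e_0\},\ell_2\setminus\{0\})$.

**Lemma 3.3.** *(a) The $\xi$-trapped points form an open subset of $Q$. The set $E(Q,P)$ is closed and contains $Q\cap P$.*

*(b) Let $Q_1\subset Q$ and $P_1\subset P$ be closed. A point of $Q_1$ that is $\xi$-trapped in $(Q,P)$ is $\xi$-trapped in $(Q_1,P_1)$. Thus $E(Q_1,P_1)\subset E(Q,P)$.*

*(c) Let $K$ be a compact set that meets $E(Q,P)$ but not $P$, and let $W\supset K$ be open. Then there is a closed set $Q'\subset Q\setminus K$ with $E(Q',P)\cap W\neq\emptyset$.*

*Proof.* (a) If $(K,W)$ is a witness for $x$, then $(K\cup\{y\},W)$ is a witness for any $y\in Q\cap W$, with the same $\xi$. By (i), no point of $P$ is trapped.

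(b) By induction on $\xi$, a witness $(K,W)$ for $(Q,P)$ gives the witness $(K\cap Q_1,W)$ for $(Q_1,P_1)$.

(c) Otherwise, for each closed $Q'\subset Q\setminus K$, each $y\in Q'\cap W$ is $\zeta(Q',y)$-trapped in $(Q',P)$ for some ordinal $\zeta(Q',y)$. Take $\xi$ larger than all these ordinals. Then $(K\cap Q,W\setminus P)$ witnesses that every point of $K\cap Q$ is $\xi$-trapped, a contradiction. ∎

**Lemma 3.4.** *If $P$ contains all the local minimizers of $h\in\mathcal V_2$, then every $x\in\operatorname{dom}h$ is free in $(\{h\le h(x)\},P)$.*

*Proof.* Otherwise, choose a counterexample $x$ that is $\xi$-trapped with $\xi$ as small as possible, and a witness $(K,W)$. Let $z$ minimize $h$ on $K$. Since $z\notin P$, there is $y\in W$ with $h(y)<h(z)$. The closed set $Q':=\{h\le h(y)\}$ is contained in $\{h\le h(x)\}\setminus K$. Hence $y$ is $\zeta$-trapped in $(Q',P)$ for some $\zeta<\xi$, which contradicts the choice of $\xi$. ∎

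When $P\subset Q$, we say that $Q$ *drains into* $P$ if there is an lsc function $u:Q\to[0,1]$ with $u^{-1}(0)=P$ and with no local minimizer in $Q\setminus P$. For example, a closed set homeomorphic to a half-line or to $\mathbb N^{\mathbb N}$ drains into $\emptyset$. Extending $u$ by $+\infty$ and using Lemmas 3.4 and 3.3(b), we obtain, for closed sets,
$$Q_1\text{ drains into }P_1,\quad Q_1\subset Q,\quad P_1\subset P\ \Longrightarrow\ Q_1\subset E(Q,P).\tag{3.1}$$

**Lemma 3.5.** *Let $P\subset P'\subset Q$ and $Q_i\supset P$, $i\in\mathbb N$, be closed sets.*

*(a) If $Q$ drains into $P$, then $Q$ drains into $P'$.*

*(b) If $Q$ drains into $P'$ and $P'$ drains into $P$, then $Q$ drains into $P$.*

*(c) If every $Q_i$ drains into $P$, then so does $\operatorname{cl}\bigcup_iQ_i$.*

*Proof.* (a) Redefine $u$ as $0$ on $P'$.

(b) Let $u_1$ on $Q$ and $u_2$ on $P'$ be the given functions. Put $u:=u_2/2$ on $P'$ and $u:=(1+u_1)/2$ on $Q\setminus P'$. Each sublevel set of $u$ is a sublevel set of $u_1$ or of $u_2$, and $u$ has no local minimizer outside $P$.

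(c) Let $u_i$ be the given function on $Q_i$. Put $u:=0$ on $P$, and
$$u(x):=1-2^{1-i}+2^{-i}u_i(x)$$
if $i$ is the first index with $x\in Q_i\setminus P$. Put $u:=1$ at the remaining points. For $s\in[0,1]$, the set
$$\{u\le 1-2^{1-i}+2^{-i}s\}=Q_1\cup\dots\cup Q_{i-1}\cup\{u_i\le s\}$$
is closed, so $u$ is lsc. If $x$ has first index $i$, there are points $y\in Q_i$ arbitrarily near $x$ with $u_i(y)<u_i(x)$, and these satisfy $u(y)<u(x)$. The points where $u=1$ are limits of points where $u<1$. ∎

The next theorem is the converse of (3.1). When $Q$ is compact and connected and $P$ is a point, it also follows from the classical existence of order arcs in hyperspaces [10, Chapter I].

**Theorem 3.6.** *Let $X$ be separable and $P\subset Q$. Then $E(Q,P)$ is the largest closed subset of $Q$ that drains into $P$. In particular, $Q$ drains into $P$ if and only if no point is trapped in $(Q,P)$.*

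*Proof.* Consider the closed sets between $P$ and $Q$ that drain into $P$; the set $P$ is one of them. By separability, countably many of them have a union that is dense in the union of all. By Lemma 3.5(c) there is therefore a largest one, say $P'$. By (3.1), $P'\subset E:=E(Q,P)$. Suppose that $P'\ne E$. We shall prove that $E$ drains into $P'$, which contradicts the maximality of $P'$ by Lemma 3.5(b).

First, $E\setminus P'$ is sigma-compact. Indeed, it is a countable union of closed subsets of $X$. If one of these were not sigma-compact, it would contain a closed copy $Z$ of $\mathbb N^{\mathbb N}$. By (2.2), $P\cup Z$ would drain into $P$, although $Z\not\subset P'$.

Write $E\setminus P'=\bigcup_iL_i$ with $L_i$ compact, and let $\{U_j\}$ be a countable base of $X$. List as $(K_n,W_n)$, $n\in\mathbb N$, the pairs $(L_i\cap\operatorname{cl}U_j,\,U_l)$ with $\operatorname{cl}U_j\subset U_l$ and nonempty first component. For every $x\in E\setminus P'$ and every neighborhood $U$ of $x$, there is then $n$ such that
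$$x\in K_n\subset W_n\subset U.\tag{3.2}$$

We now define functions $v_n$ with domain $E$. Each will be the minimum of finitely many functions of the form $c+\delta_{E(R,P)}$, with $c\in\mathbb R$ and $R\subset Q$ closed. Start with $v_0:=1+\delta_E$. Given $v_{n-1}$, let $c_n:=\min_{K_n}v_{n-1}$. One of the functions defining $v_{n-1}$ is $c_n+\delta_{E(R,P)}$, with $E(R,P)\cap K_n\neq\emptyset$. Lemma 3.3(c) gives a closed set $R'\subset R\setminus K_n$ and a point $y_n\in E(R',P)\cap W_n$. Put
$$v_n:=\min\{v_{n-1},\ c_n-4^{-n}+\delta_{E(R',P)}\}.$$
Since $E(R',P)\subset E(R,P)$, we have $v_{n-1}\le c_n$ on $E(R',P)$. Therefore
$$v_{n-1}-4^{-n}\le v_n\le v_{n-1},\qquad v_n\ge c_n\ \text{ on }K_n,\qquad v_n(y_n)\le c_n-4^{-n}.$$
So the $v_n$ converge uniformly on $E$ to an lsc function $v:E\to[2/3,1]$, and
$$v(y_n)\le c_n-4^{-n}<c_n-\sum_{j>n}4^{-j}\le\min_{K_n}v\qquad\text{for all } n.$$
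By (3.2), $v$ has no local minimizer in $E\setminus P'$. Redefining $v$ as $0$ on the closed set $P'$, we conclude that $E$ drains into $P'$. ∎

**Proposition 3.7.** *Let $x$ be trapped in $(Q,P)$.*

*(a) If $Q$ is locally compact, then $x$ is $0$-trapped.*

*(b) If $X$ is separable, then $x$ is $\zeta$-trapped for some countable $\zeta$.*

*Proof.* Let $x$ be $\xi$-trapped with witness $(K,W)$. We argue by induction on $\xi$, for all $Q$ simultaneously. For $s>0$, put $Q_s:=\{y\in Q:\operatorname{dist}(y,K)\ge s\}$.

(a) Choose $s>0$ such that $L:=\{y\in Q:\operatorname{dist}(y,K)\le2s\}$ is a compact subset of $W$. By the induction hypothesis and compactness, $Q_s\cap L$ is contained in a compact, relatively open subset $V$ of $Q_s$ disjoint from $P$. The compact set $L\cup V$ contains $x$ and misses $P$. It is open in $Q$, being the union of $\{y\in Q:\operatorname{dist}(y,K)<2s\}$ and $\{y\in V:\operatorname{dist}(y,K)>s\}$.

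(b) By the induction hypothesis, Lemma 3.3(a) and the Lindelöf property, there is a countable $\zeta_n$ such that all points of $Q_{1/n}\cap W$ are $\zeta_n$-trapped in $(Q_{1/n},P)$. Every closed $Q'\subset Q\setminus K$ lies in some $Q_{1/n}$. By Lemma 3.3(b), we can take $\zeta=\sup_n(\zeta_n+1)$. ∎

## 4. The distance formula.

Let $g\in\mathcal V_2$ and $\lambda>0$. We say that $x\in\operatorname{dom}g$ is *trapped at depth $\lambda$* if it is trapped in $(S_{g(x)+\lambda},S_{m+\lambda})$, and we define
$$\omega(g):=\sup\{\lambda>0:\text{ some }x\in\operatorname{dom}g\text{ is trapped at depth }\lambda\}\in[0,+\infty],\tag{4.1}$$
with $\sup\emptyset=0$.

**Theorem 4.1.** *Let $X$ be a separable Banach space, and let $\sigma\in\Theta_0$ have marginal function $g$. Then, for every $k\in\mathbb N\cup\{\infty\}$,*
$$\inf_{\sigma_1\in\Theta_4}\mathbf d_k(\sigma,\sigma_1)=\tfrac12\,\omega(g\circ\pi_k).$$

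*Proof.* Steps 1 and 2 show that every $g\in\mathcal V_2$ satisfies
$$\inf_{h\in\mathcal V_4}d_\infty(g,h)=\tfrac12\,\omega(g).\tag{4.2}$$
Both sides vanish if $g\equiv+\infty$, so in these two steps we assume $m<+\infty$.

*Step 1: the inequality $\ge$ in (4.2).* Let $h\in\mathcal V_4$ and $\lambda>0$ satisfy $d_\infty(g,h)\le\lambda/2$. A local minimizer $z$ of $h$ satisfies $h(z)=\inf h\le m+\lambda/2$, so $z\in S_{m+\lambda}$. Moreover, $\{h\le h(x)\}\subset S_{g(x)+\lambda}$ for every $x\in\operatorname{dom}g=\operatorname{dom}h$. By Lemmas 3.4 and 3.3(b), no point is trapped at depth $\lambda$. Hence $\omega(g)\le2d_\infty(g,h)$.

*Step 2: the inequality $\le$ in (4.2).* Take real numbers $\lambda>\omega(g)$ and $\eta>0$, and let $P:=S_{m+\lambda}$. If $m$ is finite, put $\alpha_j:=m+j\eta$ for $j=0,1,\dots$. If $m=-\infty$, put $\alpha_j:=j\eta$ for $j\in\mathbb Z$. The closed sets
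$$A_j:=E(S_{\alpha_j+\lambda},P)$$
increase with $j$ and contain $P$. Since no point is trapped at depth $\lambda$, Lemma 3.3(b) gives
$$S_{\alpha_j}\subset A_j\subset S_{\alpha_j+\lambda}.\tag{4.3}$$
If $m$ is finite, then $A_0=P$; otherwise $\bigcap_jA_j=\emptyset=P$. In both cases $\operatorname{dom}g$ is the disjoint union of $P$ and the layers $A_j\setminus A_{j-1}$.

By Theorem 3.6 and Lemma 3.5(a), $A_j$ drains into $A_{j-1}$, say by means of $u_j$. Define
$$h(x):=\begin{cases}m+\lambda/2,&\text{if }x\in P,\\ \alpha_{j-1}+\lambda/2+\eta\,u_j(x),&\text{if }x\in A_j\setminus A_{j-1},\\ +\infty,&\text{if }x\notin\operatorname{dom}g.\end{cases}$$
For $s\in[0,1]$ we have
$$\{h\le\alpha_{j-1}+\lambda/2+\eta s\}=\{x\in A_j:u_j(x)\le s\}.$$
Every nonempty sublevel set of $h$ has this form, so $h$ is lsc. No layer contains a local minimizer of $h$, and the points of $P$ are global minimizers. Thus $h\in\mathcal V_4$.

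On $P$ we have $|h-g|\le\lambda/2$. On $A_j\setminus A_{j-1}$, (4.3) and the definition of $h$ give
$$\alpha_{j-1}<g\le\alpha_j+\lambda,\qquad \alpha_{j-1}+\lambda/2<h\le\alpha_j+\lambda/2 .$$
Hence $d_\infty(g,h)\le\lambda/2+\eta$, and (4.2) follows.

*Step 3: the lower bound for systems.* By (2.1), it suffices to prove that $d_k(g,h)\ge\omega(g\circ\pi_k)/2$ for all $h\in\mathcal V_4$. For $k=\infty$ this is (4.2). For $k\in\mathbb N$ and $\eta>0$, consider the lsc functions
$$h_1(x):=h(\pi_k(x))+\frac{\eta k}{\max\{k,\|x\|\}},\qquad h_2:=\max\{h_1,\ \inf h+\eta\}.$$
We claim that $h_2\in\mathcal V_4$. Otherwise $h_2$ has a local minimizer $x$ with $h_2(x)>\inf h+\eta$. By lower semicontinuity, $h_2=h_1$ near $x$, so $x$ is a local minimizer of $h_1$. If $\|x\|\ge k$, this is impossible, because $h_1(sx)<h_1(x)$ for $s>1$. If $\|x\|<k$, then $x$ is a local, hence global, minimizer of $h$. This gives $h_2(x)=\inf h+\eta$, again a contradiction.

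Since $h\circ\pi_k\le h_2\le h\circ\pi_k+\eta$, formula (4.2) yields
$$\tfrac12\,\omega(g\circ\pi_k)\le d_\infty(g\circ\pi_k,h_2)\le d_k(g,h)+\eta,$$
and we let $\eta\to0$.

*Step 4: the upper bound for systems.* Let $\epsilon>\omega(g\circ\pi_k)/2$. By (4.2), there is $h\in\mathcal V_4$ with $d_\infty(g\circ\pi_k,h)\le\epsilon$. The lsc functions
$$f_t^1:=\min\{f_t\circ\pi_k+\epsilon,\ h\},\qquad t\in T,$$
have supremum $\min\{g\circ\pi_k+\epsilon,h\}=h$, so they define a system $\sigma_1\in\Theta_4$. On $B_k$ we have $h\ge g-\epsilon\ge f_t-\epsilon$, whence $f_t-\epsilon\le f_t^1\le f_t+\epsilon$. Thus $\mathbf d_k(\sigma,\sigma_1)\le\epsilon$. ∎

**Remark 4.2.** By Proposition 2.1, Theorem 4.1 gives the exact radius within which the failure of the Slater criterion persists. If $\epsilon<\omega(g)/2$, every system within $\mathbf d_\infty$-distance $\epsilon$ of $\sigma$ has a constant right-hand side at which the strong Slater condition holds but $\mathcal F$ is not lsc. If $\epsilon>\omega(g)/2$, some system within that distance has no such right-hand side.

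There are two cases in which no recursion is needed.

**Proposition 4.3.** *Let $g\in\mathcal V_2$.*

*(a) If the sublevel sets of $g$ are locally compact (e.g., if $\dim X<\infty$), then*
$$\omega(g)=\sup_{\beta,K}\ \min\Big\{\beta-\min_Kg,\ \min_Kg-m\Big\},$$
*where $\beta\in\mathbb R$ and $K$ runs over the nonempty compact, relatively open subsets of $S_\beta$.*

*(b) If $\dim X=\infty$ and $g$ is finite-valued and continuous, then $\omega(g)=0$.*

*Proof.* (a) Let $x$ be trapped at depth $\lambda$, and put $\beta:=g(x)+\lambda$. By Proposition 3.7(a), $x$ lies in a compact, relatively open set $K\subset S_\beta$ disjoint from $S_{m+\lambda}$. Both numbers in the minimum are then at least $\lambda$. Conversely, suppose that both exceed $\lambda>0$, and let $x$ minimize $g$ on $K$. Then the set $K\cap S_{g(x)+\lambda}$ shows that $x$ is trapped at depth $\lambda$.

(b) The set $S_{g(x)+\lambda}$ is a neighborhood of $x$, so it contains closed copies of $\mathbb N^{\mathbb N}$ arbitrarily near $x$. Their points are free by (3.1), and so $x$ is free by Lemma 3.3(a). ∎

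When $X^*$ is separable, (b) also follows from [2] and (4.2).

The next two examples use the following construction. Given a closed set $Q$ and $p\in Q$, let $g_{Q,p}\in\mathcal V_2$ equal $0$ at $p$, $1$ on $Q\setminus\{p\}$, and $2$ elsewhere. Every point of $X$ lies on a half-line, so by (3.1) no point is trapped in a pair $(X,P)$. Consequently,
$$\omega(g_{Q,p})=\begin{cases}1,&\text{if some point is trapped in }(Q,\{p\}),\\0,&\text{otherwise.}\end{cases}\tag{4.4}$$

**Example 4.4** (the recursion cannot be truncated). Let $X$ be separable and infinite dimensional. From a normalized basic sequence we obtain unit vectors $e_s$, indexed by the finite sequences $s$ of natural numbers, with biorthogonal functionals of norm at most some $M$. Let $\mathcal T$ be a tree, i.e., a nonempty set of such sequences closed under initial segments, and write $s^-$ for the parent of $s$. Put
$$\Gamma:=\{e_\emptyset\}\cup\bigcup_{s\in\mathcal T\setminus\{\emptyset\}}[e_{s^-},e_s],\qquad g_{\mathcal T}:=g_{\Gamma\cup\{0\},\,0}.$$
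The set $\Gamma$ is closed. Indeed, each of its points has a coordinate at least $1/2$. So a convergent sequence in $\Gamma$ eventually lies on the edges at one vertex, and it either visits one edge infinitely often or converges to that vertex. Let $\Gamma^s$ be the part of $\Gamma$ spanned by $s$ and its descendants.

(a) *We have $\omega(g_{\mathcal T})=0$ if $\mathcal T$ has an infinite branch, and $\omega(g_{\mathcal T})=1$ otherwise.*

If there is an infinite branch, every point of $\Gamma$ lies in a closed subset of $\Gamma$ homeomorphic to a half-line, and (3.1) and (4.4) apply.

Conversely, let $\omega(g_{\mathcal T})=0$. By (4.4) and Theorem 3.6, there is an lsc function $u:\Gamma\to[0,1]$ without local minimizers. Call $s\ne\emptyset$ *descending* if $u<u(e_{s^-})$ somewhere on $D_s:=[e_{s^-},e_s]\cup\Gamma^s$. The root has a descending child, since $e_\emptyset$ does not minimize $u$. Suppose that a descending $s$ had no descending child. Then $u\ge u(e_s)$ on $\Gamma^s$, so $u$ would attain its minimum over $D_s$ at a point of $]e_{s^-},e_s]$. As $D_s\setminus\{e_{s^-}\}$ is open in $\Gamma$, this point would be a local minimizer. Hence there is an infinite branch of descending nodes.

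(b) *For every countable $\xi$ there is a tree with $\omega(g_{\mathcal T})=1$ such that no point is $\zeta$-trapped in $(\Gamma\cup\{0\},\{0\})$ with $\zeta<\xi$.*

Say, recursively, that a node has *order at least $\xi$* if, for each $\zeta<\xi$, infinitely many of its children have order at least $\zeta$. By induction, for each countable $\xi$ there is a tree without infinite branches whose root has order at least $\xi$. By (a) and Lemma 3.3(b), it suffices to prove the following claim: if a closed, arcwise connected set $Q\subset\Gamma$ contains $\Gamma^s$, with $s$ of order at least $\xi$, then no point is $\zeta$-trapped in $(Q,\emptyset)$ with $\zeta<\xi$.

We use induction on $\xi$. Suppose that $(K,W)$ is a witness for some $\zeta<\xi$. The sets $\Gamma^r$, for the children $r$ of $s$, are at mutual distance at least $1/(2M)$. So $K$ misses $\Gamma^r$ for some child $r$ of order at least $\zeta$. Follow an arc in $Q$ from $e_r$ towards $K$, and stop in $W$ before reaching $K$. The union $Q'$ of this arc and $\Gamma^r$ is closed and arcwise connected, misses $K$, and meets $W$. By Definition 3.1, some point is $\zeta'$-trapped in $(Q',\emptyset)$ with $\zeta'<\zeta$. This contradicts the claim for $\zeta$.

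(c) *Let $\{U_j\}$ be a countable base of $X$. No Borel condition on the sequence $(\inf_{U_j}g)_j$ characterizes the equality $\omega(g)=0$, although this sequence determines $g\in\mathcal V_2$.*

Indeed, the maps $\mathcal T\mapsto\inf_{U_j}g_{\mathcal T}$ are Borel, because the condition $\Gamma\cap U_j\neq\emptyset$ is open in the product topology on trees. On the other hand, the set of trees with an infinite branch is not Borel [9, Theorem 27.1].

**Example 4.5** (separability cannot be omitted). Let $V$ be the smallest set that contains a symbol $o$ and all sequences $v=(v_n)_{n\in\mathbb N}$ of its own elements. It is built in $\omega_1$ steps and has the cardinality of the continuum. Let $X$ be the Hilbert space with an orthonormal basis formed by vectors $e_v$, $v\in V$, and $e_{v,n}$, $v\in V\setminus\{o\}$, $n\in\mathbb N$. Put
$$I_{v,n}:=[e_v+\tfrac1ne_{v,n},\,e_{v,n}]\cup[e_{v,n},\,e_{v_n}],\qquad Q:=\{e_v:v\in V\}\cup\bigcup_{v,n}I_{v,n}.$$
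Thus $I_{v,n}$ is an arc that starts near $e_v$ and ends at $e_{v_n}$.

The set $I_{v,n}\setminus\{e_{v_n}\}$ consists of the points of $Q$ with positive $e_{v,n}$-coordinate, so it is open in $Q$. A point of $I_{v,n}$ with $e_{v,n}$-coordinate $c$ is within $2c$ of $e_v$ or of $e_{v_n}$. Hence a convergent sequence of points taken from distinct arcs converges to some $e_w$, and $Q$ is closed. Let $g:=g_{Q,e_o}$. Since $Q\subset\operatorname{int}B_2$, we have $g\circ\pi_k=g$ for $k\ge2$.

We first show that $\omega(g)=0$. Define recursively $Q_o:=\{e_o\}$ and $Q_v:=\operatorname{cl}\bigcup_n(I_{v,n}\cup Q_{v_n})$, so that $e_v\in Q_v\subset Q$. The $e_{v,n}$-coordinate vanishes on $Q_{v_n}$, whence $I_{v,n}\cap Q_{v_n}=\{e_{v_n}\}$. The normalized arc length from $e_{v_n}$ shows that $I_{v,n}\cup Q_{v_n}$ drains into $Q_{v_n}$. By induction and Lemma 3.5(b),(c), every $Q_v$ drains into $\{e_o\}$. These sets cover $Q$, so (3.1) and (4.4) give $\omega(g)=0$.

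Now suppose that $h\in\mathcal V_4$ and $d_2(g,h)<1/2$. On $Q\setminus\{e_o\}$ we have $h(e_o)<h<3/2$, while $h>3/2$ on $B_2\setminus Q$. So $h|_Q$ has no local minimizer other than $e_o$. The minimum of $h$ on $I_{v,n}$ must then be attained at $e_{v_n}$.

Let $v\ne o$. A point of $Q\setminus\{e_v\}$ near $e_v$ lies either on an arc ending at $e_v$, where $h\ge h(e_v)$, or on an arc $I_{v,n}$ with $n$ large. Since $e_v$ is not a local minimizer of $h|_Q$,
$$h(e_{v_n})<h(e_v)\quad\text{for infinitely many }n.\tag{4.5}$$
Let $\mu:=\sup_{v\in V}h(e_v)$, and choose $v=(v_n)$ with $h(e_{v_n})\to\mu$. By (4.5), $h(e_v)=\mu$. Applying (4.5) to $w=(v,v,\dots)$ gives $h(e_w)>\mu$, which is absurd.

Thus $d_2(g,h)\ge1/2$ for all $h\in\mathcal V_4$, and the formula of Theorem 4.1 fails for every $k\ge2$.

## 5. Completion and complete metrizability.

Since $\Theta_0$ is complete, the completion of $(\Theta_4,\mathbf d)$ is its closure in $\Theta_0$.

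**Theorem 5.1.** *Let $X$ be a separable Banach space and $\sigma\in\Theta_0$. Then $\sigma\in\operatorname{cl}\Theta_4$ if and only if $\omega(g\circ\pi_k)=0$ for all $k\in\mathbb N$.*

*Proof.* As $\mathbf d_k$ increases with $k$, we have $\sigma\in\operatorname{cl}\Theta_4$ if and only if $\inf_{\sigma_1\in\Theta_4}\mathbf d_k(\sigma,\sigma_1)=0$ for all $k\in\mathbb N$. Apply Theorem 4.1. ∎

This condition cannot be replaced by $\omega(g)=0$. Take $g=g_{Q,0}$, with $Q$ as in Example 3.2, so that $\omega(g)=1$. Then $g\circ\pi_k=g_{Q_k,0}$, where $Q_k:=\pi_k^{-1}(Q)$. Every nonzero point of $Q_k$ lies in a closed subset of $Q_k$ homeomorphic to a half-line. Hence $\omega(g\circ\pi_k)=0$ for all $k\in\mathbb N$.

The last result does not require separability. The sets $G_n$ in its proof are the usual ones in generic variational principles (see, e.g., [4]).

**Theorem 5.2.** *For a Banach space $X$, the following statements are equivalent:*

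*(i) $X$ is finite dimensional;*

*(ii) $\Theta_4$ is a $G_\delta$ subset of $\Theta_0$;*

*(iii) $\Theta_4$ is completely metrizable; and*

*(iv) $\Theta_4$ is a Baire space.*

*Proof.* (i) ⇒ (ii) Identify $X$ with $\mathbb R^n$. A system lies outside $\Theta_4$ if and only if there are closed balls $D'$ and $D$, with rational centers and radii, such that $D'\subset\operatorname{int}D$,
$$\min_{D'}g=\min_Dg,\qquad\text{and}\qquad \inf_Xg<\min_Dg<+\infty .$$
By (2.1), the first condition defines a closed subset of $\Theta_0$ and the second an open one. So $\Theta_0\setminus\Theta_4$ is an $F_\sigma$ set.

(ii) ⇒ (iii) ⇒ (iv) A $G_\delta$ subset of a complete metric space is completely metrizable, and hence a Baire space.

(iv) ⇒ (i) Suppose that $\dim X=\infty$. Take a closed copy $Z\subset\frac12B$ of $\mathbb N^{\mathbb N}$ and a point $e$ with $\|e\|=3/4$. By (2.1), the set
$$O:=\Big\{\sigma\in\Theta_4:\ B\cap\operatorname{dom}g=Z\cup\{e\},\ \ \inf_Zg>g(e)\Big\}$$
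is open in $\Theta_4$. It is nonempty: let every $f_t$ equal $0$ at $e$, $1+\theta$ on $Z$, and $+\infty$ elsewhere. For $\sigma\in O$, both $\{e\}$ and $Z$ are open in $\operatorname{dom}g$. Hence $e$ is a global minimizer of $g$, and $Z$ contains no local minimizer.

Let $G_n$ be the set of those $\sigma\in O$ for which
$$\operatorname{diam}\Big\{z\in Z:g(z)\le\inf_Zg+\tau\Big\}<\frac1n\quad\text{for some }\tau>0.$$
It is open, because the inequality persists, with $\tau/2$ in place of $\tau$, under perturbations of $\mathbf d_1$-size less than $\tau/4$. If $\sigma$ belonged to every $G_n$, then $g$ would attain its infimum on $Z$ by Cantor's intersection theorem. Thus $\bigcap_nG_n=\emptyset$.

It remains to prove that each $G_n$ is dense in $O$. Let $\sigma\in O$, $\mu:=\inf_Zg$, and $0<2\tau<\mu-g(e)$. Choose $z\in Z$ with $g(z)<\mu+\tau$, and a set $U\ni z$, open and closed in $Z$, of diameter less than $1/n$. Subtract $2\tau$ from every $f_t$ on $U$. Since $U$ is closed in $X$, this gives a system $\sigma_1\in\Theta_0$, and $\mathbf d(\sigma,\sigma_1)\le2\tau$.

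As $U$ is open and closed in $\operatorname{dom}g$, the functions $g^1$ and $g$ have the same local minimizers. These lie outside $Z$ and remain global, because $g^1\ge\mu-2\tau>g(e)$ on $Z$. So $\sigma_1\in O$. Finally, $\inf_Zg^1<\mu-\tau$, whereas $g^1\ge\mu$ on $Z\setminus U$. Hence $\sigma_1\in G_n$.

The nonempty open set $O$ is therefore not a Baire space, and neither is $\Theta_4$. ∎
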